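# Variational inequalities without monotonicity under relative errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained Lipschitz variational inequalities in $\mathbb R^n$ whose dual inequality has a solution, when the operator is known only up to a small relative error $\rho$. Let $L$ be the Lipschitz constant and $R$ a bound on the norm of the dual solution. A double projection method reaches a residual $15\rho LR$ at a cost independent of $n$, whereas a residual smaller by an absolute factor requires exponentially many evaluations in $n$, even with randomization. For fixed $n\ge10$ we also determine the exponent of $1/\varepsilon$ in the deterministic cost of reaching residual $\varepsilon$, in the limit $\rho\downarrow0$. It equals $\lfloor (n-1)/2\rfloor$, although it is $0$ for exact values.

**Key words:** Variational inequality, Minty condition, double projection method, relative error, oracle complexity.

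**AMS subject classifications.** 90C33; 90C60; 65K15

## 1. Introduction

Given a closed convex set $C\subset\mathbb R^n$ and a continuous operator $F$, the problem VI$(F,C)$ asks for $x\in C$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in C$. Its solution set $S$ contains the set of dual (Minty) solutions
$$S_D=\{x\in C:\langle F(y),y-x\rangle\ge0\text{ for all }y\in C\}.$$

Building on the method of Solodov and Svaiter [2], Ye and He [1] obtained a convergent algorithm from the single assumption $S_D\neq\emptyset$. Anagnostides, Farina, Sandholm and Zhang [3] later showed that, for Lipschitz $F$ on a compact set, this assumption allows an $\varepsilon$-solution to be found in time polynomial in $n$ and $\log(1/\varepsilon)$. They also cover a range of the weak Minty condition of [4].

In these methods each value $F(y)$ defines a half-space containing $S_D$. If the value is slightly inexact, the half-space tilts and may cut off a distant dual solution. In smooth minimization, gradient descent tolerates any relative error below one [5]. We ask whether the assumption $S_D\ne\emptyset$ is similarly robust.

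We take $C=\mathbb R^n$ throughout, so the natural residual is $F$ itself. For $\mu\ge0$, let $\mathcal P(L,R,\mu)$ be the class of $L$-Lipschitz operators for which some $x^*$ with $\|x^*\|\le R$ satisfies
$$\langle F(y),y-x^*\rangle\ge\mu\|y-x^*\|^2\quad\text{for all }y. \tag{1}$$
For $\mu=0$ this says $x^*\in S_D$, and it implies $F(x^*)=0$. For $\mu>0$ it gives $S=S_D=\{x^*\}$. A *$\rho$-oracle* for $F$ is a map $\tilde F$ with
$$\|\tilde F(x)-F(x)\|\le\rho\|F(x)\|\quad\text{for all }x. \tag{2}$$
A method knows $n,L,R,\mu,\rho$ and evaluates $\tilde F$ at points of its choice. Its output counts as one of these points, and only evaluations are counted. Let $N(n,\rho,\varepsilon)$ be the least number of evaluations with which a deterministic method guarantees $\|F(x)\|\le\varepsilon$ on $\mathcal P(1,1,0)$.

We prove two results.

**(a) A threshold, sharp up to absolute constants** (Theorems 3.1 and 4.1). Let $0<\rho\le1/20$. On $\mathcal P(L,R,0)$, residual $15\rho LR$ costs $O(\rho^{-2})$ evaluations, while residual $c\rho LR$ costs $e^{\Omega(n)}$. For $\mu>0$, a double projection method converges linearly if $\rho\le\frac13\sqrt{\mu/L}$. If $\rho\ge K\sqrt{\mu/L}$, merely coming closer than $R/2$ to the unique solution costs $e^{\Omega(n)}$. Here $c$ and $K$ are absolute constants, and the lower bounds cover randomized methods.

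**(b) The limiting exponent in fixed dimension** (Theorems 3.2 and 4.2). For every $n\ge10$,
$$\lim_{\rho\downarrow0}\liminf_{\varepsilon\downarrow0}\frac{\log N(n,\rho,\varepsilon)}{\log(1/\varepsilon)}
=\lim_{\rho\downarrow0}\limsup_{\varepsilon\downarrow0}\frac{\log N(n,\rho,\varepsilon)}{\log(1/\varepsilon)}
=\Big\lfloor\frac{n-1}2\Big\rfloor. \tag{3}$$

For $\rho=0$ the exponent is $0$, by [3]. For general Lipschitz fixed point problems it is $n-1$, by Chen and Deng [6]. Thus, under a very small relative error, a dual solution is worth about a square root of the general cost, and no more.

Exponential lower bounds are known for fixed points [7, 8] and for min-max problems [9], with no dual solution assumed. Under that assumption, [3] proves that finding a *dual* solution is hard, while the primal problem is easy. We know of no earlier results of type (a) or (b).

Several of our tools have precedents. Hiding a zero at the end of a path comes from [7, 8], and a related Lipschitz construction appears in [10]. Hiding directions by randomization is standard [11]. Obtaining bounded overlap at random and then perturbing locally follows Gromov and Guth [12]. The main new step is a family of hidden paths, indexed by a tree of regions, that makes every candidate region expensive to exclude at every scale.

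Section 2 presents the algorithms and preliminary results. Section 3 analyzes the algorithms, and Section 4 proves the lower bounds.

## 2. Algorithms and preliminary results

We write $P_Q$ for the projection onto $Q$ and put $m=\lfloor(n-1)/2\rfloor$. The first algorithm accumulates half-spaces as in [1], but makes them shallower.

**Algorithm 2.1.** Set $x^0=0$ and $k=0$.

*Step 1.* Compute $g^k=\tilde F(x^k)$. If $g^k=0$, stop.

*Step 2.* Put $y^k=x^k-g^k/(4L)$, $e^k=\tilde F(y^k)/\|\tilde F(y^k)\|$ and
$$H_k=\{z:\langle e^k,z-x^k\rangle\le-\|g^k\|/(10L)\}.$$

*Step 3.* If $H_0\cap\dots\cap H_k$ is empty, stop. Otherwise let $x^{k+1}$ be the projection of $x^k$ onto this set, increase $k$ and return to Step 1.

**Lemma 2.1.** Let $F\in\mathcal P(L,R,\mu)$, $0<\rho\le1/20$, $g^k\neq0$ and $\|x^k-x^*\|\le R$. Then Step 2 is well defined. If $\|F(x^k)\|\ge15\rho LR$ or $\rho\le\frac13\sqrt{\mu/L}$, then $x^*\in H_k$.

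*Proof.* Take $L=1$, drop the index $k$, and put $g'=\tilde F(y)$. By (2),
$$\|g'-g\|\le\|g\|/4+\rho(\|F(x)\|+\|F(y)\|)\le\|g\|/2.$$
Hence $g'\ne0$ and $\langle e,x-y\rangle\ge\|g\|/5$. It remains to show $\langle e,x^*-y\rangle\le\|g\|/10$. With $a=\|y-x^*\|$, (1) and (2) give
$$\langle g',x^*-y\rangle\le1.06\rho\|g'\|a-\mu a^2.$$
In the first case $a\le1.27R$, so $1.06\rho a\le1.35\rho R\le\|g\|/10$. In the second case the right side is at most $(1.06\rho)^2\|g'\|^2/(4\mu)\le\|g'\|\|g\|/10$. □

The second algorithm accumulates complements of cones. Let $n\ge2$, $F\in\mathcal P(1,1,0)$ and $0<\varepsilon<1$. Fix $\sigma\in(0,1/6)$, put $\beta=\sigma/(16n^2)$, and assume
$$0<\rho<\sigma/(144n^2). \tag{4}$$
Take a cubic grid whose cells have diameter $\rho\varepsilon$. Let $\Phi$ be the multilinear interpolant of the values $\tilde F/\|\tilde F\|$ at grid points, with $0/0=0$. One value of $\Phi$ costs at most $2^n$ evaluations.

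**Algorithm 2.2.** Let $Z$ be the set of grid points of norm at most $2$. Whenever an evaluation gives $\|\tilde F(w)\|\le\varepsilon/2$, stop and return $w$.

*Step 1.* Set $X=Z$ and $s=2$.

*Step 2.* If $s<\varepsilon$, evaluate $\tilde F$ on all of $Z$. Otherwise split $X$, which lies in a ball of radius $s$, into at most $M_0=M_0(n,\sigma)$ clusters of diameter at most $\beta s$. Call a cluster *heavy* if it has at least $|X|/(2M_0)$ points. Pick one representative from each heavy cluster.

*Step 3.* If all representatives lie within $\sigma s$ of an $m$-dimensional affine subspace, replace $X$ by a largest subset contained in a ball of radius $3\sigma s$, replace $s$ by $3\sigma s$, and go to Step 2.

*Step 4.* Otherwise choose representatives $p_0,\dots,p_{m+1}$ spanning a simplex of largest volume. Let $o$ be its barycenter and $E$ its direction space. Let $Q$ be a cube in $o+E^\perp$ with center $o$ and side $2s$. Find $x\in Q$ with
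$$\|x-P_Q(x-s\Phi(x))\|\le\beta s. \tag{5}$$
Delete from $Z$ all $z$ with $\langle\Phi(x),z-x\rangle>12\rho\|z-x\|$, and return to Step 1.

To solve (5) we use the following result for $d\ge2$, and bisection for $d=1$.

**Lemma 2.2** ([6]). Fix $d\ge2$. For $\Lambda\ge1$ and $0<\eta<1$, a point moved by at most $\eta$ under a $\Lambda$-Lipschitz self-map of $[0,1]^d$ can be found deterministically with $O((\Lambda/\eta)^{d-1})$ evaluations.

The remaining lemmas serve the lower bounds. Let $\gamma$ be a polygonal path in $\mathbb R^d$ starting at $0$, with edges of length zero allowed. We parametrize it by arc length on $[0,\ell]$ and extend it by constants to $\mathbb R$. For $A\ge1$, call $\gamma$ *$A$-regular* if the following hold for $0\le\tau'\le\tau\le\ell$.

- **(R1)** $\|\gamma(\tau)-\gamma(\tau')\|\ge\min\{\tau-\tau',1\}/A$.
- **(R2)** If $\tau-\tau'\le1$ and $\tau'$ lies beyond the first edge, then $\operatorname{dist}(\gamma(\tau),[0,\gamma(\tau')])\ge(\tau-\tau')/A$.
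- **(R3)** Every parameter interval of length $2$ meets at most $A$ edges.

**Lemma 2.3.** One can associate with each $A$-regular path a map $G_\gamma:\mathbb R^d\to\mathbb R^d$, depending only on its arc length parametrization, such that:

(a) $\|G_\gamma\|\le1$, and $G_\gamma(u)=u/\|u\|$ if $\operatorname{dist}(u,\gamma)\ge1$.

(b) $\|G_\gamma(u)\|\ge1/(60A)$ if $\|u-\gamma(\ell)\|\ge1$.

(c) $G_\gamma(u)$ is unchanged if $\gamma$ is prolonged to an $A$-regular path by a closed arc at distance greater than $1$ from $u$.

(d) $G_\gamma(u)$ is locally Lipschitz in $u$ and in the vertices of $\gamma$ (measured by their largest displacement), with a constant depending only on $A$.

*Proof.* Put $\kappa=1/30$, $b=\kappa/A$ and $q=\operatorname{dist}(u,\gamma)$. For $q\ge3b$ set $G_\gamma(u)=u/\|u\|$. For $q\le3b$ let $\gamma(\tau_0)$ be a nearest point. By (R1), the set $I=\{\tau\in[0,\ell]:\|u-\gamma(\tau)\|\le4b\}$ has diameter at most $8\kappa$. Hence
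$$T(u):=\min_{\tau\in I}\big\{\tau+9A(\|u-\gamma(\tau)\|-q)\big\}\in[\tau_0-8\kappa,\tau_0].$$
With $\chi=q/b-2$, define
$$G_\gamma(u)=\begin{cases}
u-\gamma(T(u)+18\kappa),&q\le b,\\
u-\gamma\big(T(u)+18\kappa(3-2q/b)\big),&b\le q\le2b,\\
(1-\chi)\big(u-\gamma(T(u)-18\kappa)\big)+\chi u/\|u\|,&2b\le q\le3b.
\end{cases}$$
The formulas agree at the interfaces. They involve only parameters within $26\kappa$ of $\tau_0$, and $3b+26\kappa<1$. This gives (a) and (c).

For (b), in the first case $\ell-\tau_0>18\kappa$, so (R1) gives $\|G_\gamma(u)\|\ge9b$. In the second case $\|G_\gamma(u)\|\ge q\ge b$. In the third case put $w=\gamma(T(u)-18\kappa)$. Then $\operatorname{dist}(u,[0,w])\ge2b$, either because $[0,w]$ is part of the first edge or by (R2). Since
$$G_\gamma(u)=(1-\chi+\chi/\|u\|)(u-\omega w)\quad\text{for some }\omega\in[0,1],$$
its norm is at least $2b(1-\chi)$. It is also at least $2\chi-1$, and hence at least $b/2$.

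For (d), a minimizer in the definition of $T(u)$ satisfies $\|u-\gamma(\tau)\|\le q+8b/9<4b$. The constraint $\|u-\gamma(\tau)\|\le4b$ therefore stays inactive under small perturbations. By (R3), only $O(A)$ consecutive edges matter, and we may measure arc length from the first of them. Moving their vertices by $\eta$ changes this parametrization by $O(A\eta)$. All other operations in the formulas are Lipschitz with constants depending only on $A$. □

**Lemma 2.4.** Let $\xi:[0,\infty)\to\ell_1$ be the piecewise linear curve with $\xi(0)=0$ and with $\xi(i)$ the $i$-th unit vector for integers $i\ge1$. For real $0\le j\le i$,
$$\|\xi(i)-\omega\xi(j)\|_1\ge\tfrac12\min\{i-j,1\}$$
if $\omega=1$, and also if $j\ge1$ and $\omega\in[0,1]$.

*Proof.* For $\omega=1$, inspect the cases of equal, adjacent and nonadjacent edges. When $j\ge1$ this gives the bound without the factor $\frac12$. In that case both vectors have norm one, so the left side is at least $\max\{1-\omega,\ \|\xi(i)-\xi(j)\|_1-(1-\omega)\}$. □

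## 3. Convergence analysis

**Theorem 3.1.** Let $F\in\mathcal P(L,R,\mu)$ and $0<\rho\le1/20$.

(a) If $\varepsilon\ge15\rho LR$, Algorithm 2.1 has $\|F(x^k)\|\le\varepsilon$ for some $k\le111(LR/\varepsilon)^2$.

(b) If $\rho\le\frac13\sqrt{\mu/L}$, it either stops at $x^*$ or satisfies $\|x^k-x^*\|^2\le(1-\mu^2/(111L^2))^kR^2$ for all $k$.

*Proof.* As long as Lemma 2.1 has applied at every step, $x^*\in H_0\cap\dots\cap H_k$. The projection inequality then gives
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\frac{\|g^k\|^2}{100L^2}\le\|x^k-x^*\|^2-\frac{\|F(x^k)\|^2}{111L^2}.$$
Summing while $\|F(x^k)\|>\varepsilon$ proves (a). For (b), use $\|F(x^k)\|\ge\mu\|x^k-x^*\|$. □

**Theorem 3.2.** For $n\ge2$ and $\delta>0$ there is $\rho_0>0$ such that, for each fixed $\rho\in(0,\rho_0]$,
$$N(n,\rho,\varepsilon)=O(\varepsilon^{-m-\delta}).$$

*Proof.* Choose $\sigma$ with $\frac12(\sigma/3)^m\ge(3\sigma)^{m+\delta/2}$, assume (4), and run Algorithm 2.2. A returned point has $\|F\|\le\varepsilon$. Constants below may depend on $n,\sigma,\rho$.

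*A grid point $z^*$ nearest to $x^*$ is never deleted.* Suppose $\Phi(x)$ has been computed without stopping. Each vertex $w$ of the cell of $x$ has $\|F(w)\|\ge\varepsilon/3$ and $\|F(x)-F(w)\|\le\rho\varepsilon$. Therefore
$$\Big\|\Phi(x)-\frac{F(x)}{\|F(x)\|}\Big\|\le8\rho,\qquad\|x-z^*\|\ge\varepsilon/4.$$
By (1),
$$\langle\Phi(x),z^*-x\rangle\le\rho\varepsilon+8\rho\|z^*-x\|\le12\rho\|z^*-x\|.$$
Since $\|\tilde F(z^*)\|\le\varepsilon/2$, evaluating all of $Z$ stops the algorithm.

*The set $X$ remains large.* Heavy clusters contain at least half of $X$. In Step 3 they lie within $2\sigma s$ of an $m$-dimensional ball of radius $s$, so $(3/\sigma)^m$ balls of radius $3\sigma s$ cover them. By induction,
$$|X|\ge(s/2)^{m+\delta/2}|Z|. \tag{6}$$
If $s$ falls below $\varepsilon$, then $|X|=O(1)$ and $s\ge3\sigma\varepsilon$. Evaluating all of $Z$ then costs $O(\varepsilon^{-m-\delta/2})$.

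*Step 4 deletes a whole heavy cluster.* Every height of the simplex exceeds $\sigma s$. Otherwise, by maximality, all representatives would lie within $\sigma s$ of the affine hull of a facet. So the simplex contains the ball of $o+E$ with center $o$ and radius $\sigma s/n$.

Write $\Phi(x)=\phi+\phi'$ with $\phi\in E$ and $\phi'\perp E$. For some $i$,
$$\langle\phi,p_i-o\rangle\ge\sigma s\|\phi\|/n.$$
Put $y=P_Q(x-s\phi')$. The vector $\zeta=(x-y)/s-\phi'$ lies in $E^\perp$ and is normal to $Q$ at $y$, so $\langle\zeta,y-o\rangle\ge s\|\zeta\|$. With (5),$$\langle\phi',o-x\rangle\ge s\|\phi'\|-(\sqrt n+2)\beta s.$$
Since $1/2\le\|\Phi(x)\|\le1$, every $z$ in the cluster of $p_i$ satisfies
$$\langle\Phi(x),z-x\rangle\ge\frac{\sigma s}{2n}-(\sqrt n+3)\beta s\ge\frac{\sigma s}{4n}>12\rho\|z-x\|.$$
The last inequality uses $\|z-x\|\le3ns$ and (4).

*Cost.* After rescaling $Q$ to a unit cube, the map in (5) is $O(s/\varepsilon)$-Lipschitz. Also $\dim Q-1=n-m-2\le m$. Hence Step 4 costs $O((s/\varepsilon)^m\log(4/\varepsilon))$ evaluations. By (6), it lowers $\log|Z|$ by at least a constant times $s^{m+\delta/2}$. Since $s\ge\varepsilon$, and initially $\log|Z|=O(\log(4/\varepsilon))$, the total cost is $O(\varepsilon^{-m-\delta/2}\log^2(4/\varepsilon))$. □

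## 4. Lower bounds

**Theorem 4.1.** There are absolute constants $K,c>0$ with the following property. Let $n\ge2$, $\mu>0$ and $K\sqrt{\mu/L}\le\rho<1$. For every randomized method and every $N$, there are $F\in\mathcal P(L,R,\mu)$ and a Lipschitz $\rho$-oracle such that, with probability at least $1-3N^2e^{-n/400}$, the first $N$ evaluation points all satisfy
$$\|x-x^*\|\ge R/2,\qquad\|F(x)\|\ge c\sqrt{\mu L}\,R.$$
In particular, the choice $\mu=\rho^2L/K^2$ gives $\|F(x)\|\ge(c/K)\rho LR$.

*Proof.* We may assume $L=R=1$ and $3N^2e^{-n/400}<1$. Write $x=(u,v)\in\mathbb R^d\times\mathbb R^{n-d}$ with $d=\lceil n/2\rceil$. Draw independent uniform unit vectors $y_1,\dots,y_N\in\mathbb R^d$ and $v^*\in\mathbb R^{n-d}$. We use the cap estimate $\Pr(\langle y,e\rangle\ge a)\le e^{-da^2/2}$, valid for a unit vector $e$ and $a\ge0$ [13, Lemma 2.2].

Let $\mathcal E$ be the event that $|\langle y_i,y_j\rangle|\le1/10$ for all $i\ne j$. It has probability at least $2/3$. On $\mathcal E$, any four of these vectors satisfy $\|\sum c_iy_i\|\ge0.4\sum|c_i|$. By Lemma 2.4, the path $\gamma$ with vertices $0,10y_1,\dots,10y_N$ is then $10$-regular. Let $\Lambda_0\ge1$ be the absolute Lipschitz constant from Lemma 2.3. Put $x^*=(0,v^*)$ and
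$$t=\frac{\sqrt\mu}7,\qquad g(u)=\frac t{4\Lambda_0}G_\gamma(u/t),\qquad\chi(v)=\min\{1,(4\|v-v^*\|-1)_+\},$$
$$F(x)=(\chi(v)g(u),0)+2\mu(x-x^*),\qquad\tilde F(x)=F(x)+\min\{2\mu,\rho\|F(x)\|\}\,x^*.$$
Then $\tilde F$ is a Lipschitz $\rho$-oracle, and $F$ is $1$-Lipschitz if $K\ge2$. By Lemma 2.3(a), $\langle g(u),u\rangle\ge-3t^2\ge-\mu/16$. Since $\chi(v)>0$ implies $\|x-x^*\|\ge1/4$, condition (1) holds.

Now simulate the method, answering its $k$-th query $x^k=(u^k,v^k)$ by $(g_k(u^k),0)+2\mu x^k$. Here $g_k$ is built like $g$ from the first $k$ edges, and is zero if they do not form a $10$-regular path. In the simulation, $x^k$ is independent of $v^*,y_k,\dots,y_N$. So, except with probability $2N^2e^{-n/64}$, the following hold for all $k\le N$:

- $\|v^k-v^*\|\ge1/2$.
- Either $\|u^k/t\|>12$, or $\langle u^k/t,y_j\rangle\le3$ for all $j\ge k$.

On $\mathcal E$, the second property puts $u^k/t$ at distance greater than $1$ from the part of $\gamma$ that starts at $10y_k$. Lemma 2.3 gives $g_k(u^k)=g(u^k)$ and $\|g(u^k)\|\ge t/(2400\Lambda_0)$. For $\|u\|\ge11t$, the vector $g(u)$ is a positive multiple of $u$. Hence
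$$\|F(x^k)\|\ge\|g(u^k)+2\mu u^k\|\ge\frac t{2400\Lambda_0}-22\mu t\ge c\sqrt\mu$$
when $K$ is large, because $\mu\le K^{-2}$. If also $K\ge2/c$, then $\rho\|F(x^k)\|\ge2\mu$, so the simulated answer equals $\tilde F(x^k)$. The real run therefore coincides with the simulation.

Conditionally on $\mathcal E$, the exceptional probability is at most $3N^2e^{-n/64}$. Averaging yields a fixed instance with the stated property. □

In fixed dimension one hidden path is not enough to match Theorem 3.2. We use a different path over each $v$, and let all of them grow in response to the queries.

**Theorem 4.2.** Let $n\ge10$, $0<\rho<1$ and $\alpha<m$. Then
$$N(n,\rho,\varepsilon)\ge\varepsilon^{-\alpha}\quad\text{for all sufficiently small }\varepsilon.$$
This holds even if the oracle is required to be Lipschitz.

*Proof.* Write $x=(u,v)\in\mathbb R^d\times\mathbb R^m$. Note that $d\ge6$ and $d\ge m+1$. Fix $\delta\in(0,1)$ with $(m-\delta)/(1+\delta)>\alpha$, and a multiple $B$ of $8$ such that
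$$D:=(B/8)^m\ge B^{m-\delta}.$$
Fix an integer $\Lambda\ge8B^2/\rho$ and put $\theta=2(D+1)$. For a large integer $H$ let
$$s_h=B^{h+\lceil\delta H\rceil},\qquad R_h=\Lambda s_h.$$
All constants below are independent of $H$ and of the method. We shall answer $D^H-1$ queries of a given deterministic method, and rescale at the end.

**Step 1. A tree of regions.** Take the complete $D$-ary tree with leaves at height $0$ and root at height $H$. Let $\pi(\nu)$ be the parent of a node $\nu$, with $\pi(\mathrm{root})=\mathrm{root}$.

Give each node a center in $\mathbb R^m$, the root having center $0$. The children of a node of height $h$ have centers within $R_h$ of its center and at least $8R_{h-1}$ apart. A volume comparison shows that this is possible.

For a nonroot node $\nu$ of height $h$, let $\chi_\nu$ equal $1$ within distance $2R_h$ of its center and $0$ beyond $3R_h$, and be linear in the distance in between. Put $\chi_{\rm root}=1$. The supports belonging to siblings are disjoint and lie where the parent's function equals $1$. For $v\in\mathbb R^m$, let $\nu(v)$ be the lowest node with $\chi_\nu(v)>0$, and put $\lambda(v)=\chi_{\nu(v)}(v)$.

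**Step 2. Moving heads.** Initially all nodes are *live*. A live node $\nu$ of height $h$ has a *head* $a_\nu\in W_h$, where $W_h$ is the set of integer points of $\mathbb R^d$ within $s_h$ of $(2s_h,0,\dots,0)$. Initial heads are arbitrary.

The *owner* of a node is its nearest live ancestor, the node itself included. A dead node always shares the head of its owner. A *move* at a live node replaces its head by a new one, drawn as in Step 3. We distinguish heads by node and serial number, even if their positions coincide.

A query $(u,v)$ is recorded, and then the following moves are made before it is answered.

1. Suppose a live node $\nu$ of height $h$ has now received $D^h$ queries at which $\chi_\nu>0$. Then its live descendants and $\nu$ itself die, from the bottom up. Each death takes place during a move at the parent, and the dying node adopts the parent's new head.
2. The owners of $\nu(v)$ and $\pi(\nu(v))$ then move, once each (once in all if they coincide).

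Each of these moves is followed by *forced moves*. A live node must move whenever a live neighbor has moved $\theta$ times since the node's own last move, or since the start. No node moves twice in one such cascade, because a neighbor would first have to move twice. Thus the cascade ends, and
$$\text{a live neighbor moves at most $\theta$ times during the lifetime of a head.} \tag{7}$$

The root never dies. The number $M_\nu$ of moves at a node of height $h$ satisfies
$$M_\nu\le D^h+D+\theta^{-1}\sum_{\nu'\text{ adjacent to }\nu}M_{\nu'}.$$
Divide by $D^h$ and maximize over $\nu$. The maximum $M^*$ satisfies $M^*\le D+1+M^*/2$. Hence
$$M_\nu\le\theta D^h. \tag{8}$$

The *guide* $\Gamma_v$ is a path in $\mathbb R^d$ that follows the point
$$(1-\lambda)a_{\pi(\nu)}+\lambda a_\nu,\qquad\nu=\nu(v),\quad\lambda=\lambda(v). \tag{9}$$
It first runs straight from $0$ to the initial value of (9). During each move it runs straight to the new value. All guides do this simultaneously, each at constant speed. A *leg* is the initial segment, or the segment traced during a move that replaces a head in (9).

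When a head $p$ of a node is about to be drawn, let $V_p$ consist of the next $\theta$ heads of that node, starting with $p$, and the next $\theta$ heads of each live neighbor. By (7):

- Each $V_p$ has bounded size, and each head belongs to at most a constant number $M$ of these sets.
- At most $\theta+2$ legs of a guide involve an initial head.
- Every other leg involves at most three heads. If $p$ is the oldest, all of them belong to $V_p$, and the leg is complete once $p$ has been replaced.
- A head is the oldest one for at most $\theta+1$ legs of a given guide.

We also single out finitely many guides. A *station* is a pair $(\nu,\lambda)$, where $\nu$ is a nonroot node of height $h$ and $\lambda\in\{0,1/R_h,\dots,1\}$. We identify $(\nu,0)$ with $(\pi(\nu),1)$, so the root has one station. Joining consecutive stations by unit edges gives a graph of bounded degree. The map $v\mapsto(\nu(v),\lambda(v))$ into this graph is $1$-Lipschitz. Guides of adjacent stations are always within distance $1$ of each other, because $\|a_\nu-a_{\pi(\nu)}\|\le4s_{h+1}\le R_h$.

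**Step 3. Drawing the heads.** We show that, for large $H$, the heads can be chosen so that the following hold.

**(A)** Once the moves for a query $(u,v)$ are complete, $\Gamma_v$ is at distance greater than $4$ from $u$, and stays so forever.

**(B)** At most $J$ legs of the guide of any station meet any unit ball, where $J$ is a constant.

Let $p$ be a head of height $h$, and fix $\lambda\in[0,1]$ and a ball of bounded radius. Consider all segments, possibly degenerate, whose two ends have the form $(1-\lambda)a+\lambda a'$ with $a,a'\in V_p$. If the members of $V_p$ were independent and uniform in their sets $W_{h'}$, then
$$\Pr(\text{one of these segments meets the ball})=O(s_h^{1-d}). \tag{10}$$
Indeed, it suffices to examine $O(s_h)$ equally spaced points on each segment. Each such point is a convex combination in which some head has coefficient at least $1/4$. It therefore falls into a ball of bounded radius with probability $O(s_h^{-d})$.

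Just before drawing a head $p$ of a node $\nu$, open a *test*. The test fails if, for some query $(u,v)$ recorded so far with $\chi_\nu(v)>0$, one of the above segments with $\lambda=\lambda(v)$ comes within $4$ of $u$. The *risk* of the test is its failure probability when the heads already drawn are fixed and the others are independent and uniform. There are at most $D^h$ such queries, and $D\le B^{d-1}$. By (10), the initial risk is
$$O(D^hs_h^{1-d})=O(s_0^{1-d}).$$

Call a value of a new head *admissible* if it multiplies no risk by more than $2M$. By Markov's inequality, at least half of the values are admissible. Draw the head uniformly among them. Each risk changes a bounded number of times, so it stays $O(s_0^{1-d})$, which is less than $1$ for large $H$.

After the moves for a query $(u,v)$, all current and future heads in (9) are drawn later than the query was recorded. A violation of (A) would give risk $1$ to the test of the oldest head involved. So (A) always holds.

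For (B), fix a station and an integer point $z\in\mathbb R^d$. Let $\mathcal E_p$ be the event that a leg of its guide with oldest head $p$ comes within $1+\sqrt d$ of $z$. At each draw, every value has at most twice its uniform probability. Thus (10) gives
$$\Pr(\mathcal E_p\mid\text{history before $p$ is drawn})=O(s_h^{1-d}).$$
The event $\mathcal E_p$ is decided once $p$ is replaced. By (8), the probability that it occurs for $J'$ pairwise nonconsecutive heads of a given node is therefore at most
$$\big(O(D^hs_h^{1-d})\big)^{J'}=\big(O(s_0^{1-d})\big)^{J'}.$$
The number of relevant choices of station, point and node is polynomial in $s_H$, hence in $s_0$. For a large constant $J'$ and large $H$, with positive probability this happens for none of these choices.

A leg whose oldest head has height $h$ lies at distance between $s_h/B$ and $3Bs_h$ from the origin. A guide uses heads of at most one node of each height. So only boundedly many nodes contribute legs near $z$, and (B) follows with a constant $J$.

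These estimates hold however the queries depend on the past. We may therefore define the answers as below for as long as (B) holds, stop if it fails, and finally fix an outcome in which it never fails.

**Step 4. From guides to regular paths.** For each station $w$ we choose points $p_{w,1},p_{w,2},\dots$ as its guide advances. The point $p_{w,i}$ is chosen when the guide has traveled length $i-1$, within distance $1$ of its position. Simultaneous choices are made in any order.

By (B), a ball of bounded radius contains boundedly many points of each station. Since $d\ge6$, there is therefore a constant $\eta>0$ for which the following rule can be met:

> The new point has distance at least $\eta$ from the linear span of every set of at most five earlier points that belong to $w$ or to adjacent stations and lie within $12$ of the guide's position.

Indeed, the rule excludes only boundedly many slabs of width $2\eta$ from a unit ball.

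Consequently, any $l\le6$ distinct points $q_1,\dots,q_l$ of two adjacent stations, with mutual distances at most $11$, satisfy
$$\Big\|\sum c_iq_i\Big\|\ge\eta'\sum|c_i| \tag{11}$$
for a constant $\eta'>0$. To see this, list them in order of choice and put $y=\sum c_iq_i$. The rule gives $|c_l|\le\|y\|/\eta$. If $l>1$, then $y-c_l(q_l-q_1)$ is a combination of $q_1,\dots,q_{l-1}$ with norm at most $(1+11/\eta)\|y\|$. Induction proves (11).

Suppose $v$ lies at fraction $t\in[0,1]$ of an edge $ww'$ of the station graph, so that $\Gamma_v=(1-t)\Gamma_w+t\Gamma_{w'}$. Let $\gamma_v$ be the polygonal path from $0$ through the successive values of
$$(1-t)p_{w,i}+tp_{w',i'}.$$
It starts with $i=i'=1$, and one index increases at each new choice. At each stage $\gamma_v$ is within $2$ of $\Gamma_v$. A point of $\gamma_v$ is a combination of at most three chosen points, each within $5$ of it.

While one station chooses no point, both guides stay in a ball of radius $2$. By (B), the same index can thus increase at most a constant number $J_1$ of times in a row.

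We claim that all paths $\gamma_v$ are $A$-regular for one constant $A$. By symmetry assume $t\le1/2$. Let $\Delta,\Delta'$ be the increases of the two indices, interpolated linearly, between parameters $\tau'$ and $\tau$. Then
$$\tau-\tau'\le3\big((1-t)\Delta+t\Delta'\big).$$
In (R1) and (R2) we need only consider $\|\gamma_v(\tau)-\gamma_v(\tau')\|\le1$. Then (11) applies to the at most six points involved. For the values of $\omega\in[0,1]$ required in (R1) and (R2), Lemma 2.4 gives
$$\|\gamma_v(\tau)-\omega\gamma_v(\tau')\|\ge\frac{\eta'}2\big((1-t)\min\{\Delta,1\}+t\min\{\Delta',1\}\big).$$
If $\Delta\ge1$, the right side is at least $\eta'/4$. Otherwise $\Delta'\le J_1+1$, and it is at least $\eta'(\tau-\tau')/(6J_1+6)$. This proves (R1) and (R2).

By (11), each edge along which $i$ increases, after the first, has length at least $\eta'$. At most $J_1$ other edges occur in a row, which gives (R3).

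**Step 5. The operator.** Answer the query $(u,v)$ by $(G_{\gamma_v}(u),0)$, using the path constructed so far. By (A) and Lemma 2.3(b), (c), the answer has norm at least $1/(60A)$ and is unaffected by later prolongations.

From now on $\gamma_v$ denotes the final path. Along an edge of the station graph its vertices are Lipschitz in $t$ with an absolute constant. At a station, the definitions from different edges agree up to repeated vertices. By Lemma 2.3(d), the map $(u,v)\mapsto G_{\gamma_v}(u)$ is Lipschitz with a constant independent of $H$.

A maximal dead subtree of height $h$ has $D^h$ leaves and has received at least $D^h$ queries. Different maximal dead subtrees have disjoint regions. Since fewer than $D^H$ queries were made, some leaf $\nu^*$ is still live, and $\chi_{\nu^*}$ vanishes at every query. Let $v^*$ be its center, and put
$$x^*=(0,v^*),\qquad\tilde F(u,v)=\big((1-\chi_{\nu^*}(v))\,G_{\gamma_v}(u),\,0\big).$$
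This map agrees with all the answers. We claim that
$$\langle\tilde F(x),x-x^*\rangle\ge-\tfrac\rho2\|\tilde F(x)\|\,\|x-x^*\|. \tag{12}$$

If the left side is negative, then $\|v-v^*\|>2R_0$ and $\operatorname{dist}(u,\gamma_v)<1$. Let $\nu$ be the lowest ancestor of $\nu^*$, itself included, with $\chi_\nu(v)>0$, and let $h$ be its height. Since $\nu$ is live, $\Gamma_v$ uses only heads of height at most $h+1$. Hence $\|u\|\le4s_{h+1}$.

Also $\|v-v^*\|\ge R_h/B$. For $h=0$ this has been noted. For $h\ge1$, the center of the next lower ancestor is within $2R_{h-1}$ of $v^*$ and at least $3R_{h-1}$ from $v$. Thus $\|u\|\le\frac\rho2\|v-v^*\|$, which proves (12).

Finally, put $F(x^*)=0$ and otherwise
$$F(x)=\tilde F(x)+\frac\rho2\|\tilde F(x)\|\frac{x-x^*}{\|x-x^*\|}.$$
By (12), $x^*$ is a dual solution for $F$. Since $\|F\|\ge\|\tilde F\|/2$, the map $\tilde F$ is a $\rho$-oracle for $F$. Since $\tilde F$ is bounded by $1$ and vanishes on the unit ball around $x^*$, the operator $F$ is Lipschitz with a constant $L_0$ independent of $H$.

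So $F\in\mathcal P(L_0,2R_H,0)$, and $\|F\|\ge1/(120A)$ at all $D^H-1$ queries. After rescaling, there is a constant $c'>0$ such that
$$N(n,\rho,\varepsilon)\ge D^H\ge B^{(m-\delta)H}\quad\text{whenever }\varepsilon<c'B^{-(1+\delta)H}.$$
Taking the largest such $H$ proves the theorem. □

Theorems 3.2 and 4.2 together give (3).

**Remark 4.1.** The oracles in both lower bounds are Lipschitz operators satisfying
$$\langle\tilde F(y),y-x^*\rangle\ge-\rho\|\tilde F(y)\|\,\|y-x^*\|\quad\text{for all }y.$$
For $\rho\le1/2$ their residuals are within a factor $2$ of those of $F$. The same lower bounds therefore hold, up to constants, with *exact* evaluations, once the right angle in the definition of $S_D$ is widened by any fixed amount.

**Remark 4.2.** The upper bounds concern $C=\mathbb R^n$ and count evaluations, not arithmetic. The hard operators have dual solutions, but we do not claim that they are quasimonotone. The limiting exponent for $3\le n\le9$, and the exponent for randomized methods in fixed dimension, are not determined here.
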